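# A Short Proof of the Error Bounds for the Oracle Receiver Under Bernoulli Random Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Song, Chen, and Gu bounded the normalized mean square error of the oracle receiver from below and above, for a Bernoulli sensing matrix subject to perturbation and measurement noise. This article gives a short, self-contained proof of their result. The error is expressed through the projection of each sensing column onto the span of the others. The lower bound is then immediate, and the upper bound follows from one scalar Chernoff estimate. No eigenvalue, singular value, or trace inequality is needed. The bounds are unchanged, the constants become explicit, and the failure probability of the upper bound decays faster than any power of the number of measurements.**

***Index Terms*—Compressed sensing, oracle receiver, Bernoulli matrices, orthogonal projection, mean square error**

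## I. Introduction

A receiver that knows the support of a sparse signal can recover it by least squares, and its error is a standard benchmark in compressed sensing. For Gaussian sensing matrices, Coluccia et al. [2] computed the average error from the Wishart distribution. For Bernoulli matrices this tool is unavailable, and Song, Chen, and Gu [9, Proposition 1] gave probabilistic lower and upper bounds instead.

The argument in [9] works with the spectrum of a Gram matrix. It imports a bound on the trace of an inverse [1], a bound on the extreme singular values of a random matrix [12], and the asymptotic probability of rank deficiency [5]. It also requires concentration of a Frobenius norm and monotonicity of the trace bound in the least eigenvalue.

In this paper we prove the same result one column at a time. The main observation is that the upper bound of [9] leaves enough room to hold for each coordinate of the error separately. A single coordinate depends only on the distance from a random sign vector to an independent subspace, which is easy to control. Every ingredient is proved below, including the probability of rank deficiency.

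### A. Notations

We write $\mathbf{B}_\Omega$ and $\mathbf{v}_\Omega$ for the columns of a matrix and the entries of a vector indexed by $\Omega$. The pseudoinverse of $\mathbf{B}$ is $\mathbf{B}^\dagger$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

### B. Problem setup

The model is that of [9, Proposition 1], where the sparsifying basis is the identity:

$$\mathbf{y}=(\mathbf{A}+\mathbf{E})\mathbf{x}+\mathbf{n}. \tag{1}$$

The signal $\mathbf{x}\in\mathbb{R}^N$ has support $\Omega$, with $|\Omega|=K<M<N$, and power $p_x=\mathbb{E}\|\mathbf{x}\|_2^2\in(0,\infty)$. The entries of $\mathbf{A}\in\mathbb{R}^{M\times N}$ are i.i.d. uniform on $\{-\sigma_A,\sigma_A\}$, those of $\mathbf{E}$ are i.i.d. $\mathcal{N}(0,\sigma_E^2)$, and $\mathbf{n}\sim\mathcal{N}(0,\sigma_n^2\mathbf{I})$. The four objects $\mathbf{x},\mathbf{A},\mathbf{E},\mathbf{n}$ are independent.

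The oracle receiver outputs $\widehat{\mathbf{x}}_\Omega=\mathbf{A}_\Omega^\dagger\mathbf{y}$ and zero outside $\Omega$. For a given sensing matrix, its normalized error is

$$\mathrm{mse}_0=\mathbb{E}\left[\|\mathbf{x}-\widehat{\mathbf{x}}\|_2^2\mid\mathbf{A}\right]/p_x .$$

Probability statements about $\mathrm{mse}_0$ refer to the draw of $\mathbf{A}$.

## II. Main Result

Following [9], let

$$\gamma=M/K,\qquad \eta=\sigma_A^2/\sigma_E^2,\qquad \mathrm{MSNR}=\sigma_A^2p_x/\sigma_n^2 ,$$

and let $p_S$ be the probability that the columns of $\mathbf{A}_\Omega$ are linearly dependent. We also put $m=\max\{\gamma,K\}$.

**Proposition 1** (Lower and upper bounds)**.** *Let $K\ge2$ and $\gamma\ge20$. For any $C\ge1$ and $t>0$ with $C\sqrt K+t<\sqrt M$, define*

$$\theta_0=\left(\frac{\sqrt M-C\sqrt K-t}{\sqrt M}\right)^2,\qquad f=\frac1{\theta_0}\left(1-\frac{(1-\theta_0)^2}{1-\theta_0+\frac{K+\gamma-1}{\gamma K}}\right), \tag{2}$$

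*and $\gamma_f=\gamma/f$. Then*

$$\mathrm{mse}_0\ge\frac1{\gamma\eta}+\frac1\gamma\frac1{\mathrm{MSNR}} \tag{3}$$

*with probability at least $1-p_S$, and*

$$\mathrm{mse}_0\le\frac1{\gamma_f\eta}+\frac1{\gamma_f}\frac1{\mathrm{MSNR}} \tag{4}$$

*with probability at least $1-p_U$. Here*

$$p_S=(1+o(1))\frac{K(K-1)}{2^M},\qquad p_U=K\exp\left(-\frac{(C^4m)^{1/3}}{16}\right), \tag{5}$$

*and the $o(1)$ term tends to zero as $M\to\infty$, uniformly in $K$.*

*Moreover, $p_U<1/\gamma^2$ if either $C\ge17$ or $m\ge10^9$. In either case, for every $c>0$, the bound (4) holds with probability exceeding*

$$1-1/\gamma^2-2\exp(-ct^2)-p_S . \tag{6}$$

**Remark 1.** *This contains [9, Proposition 1], which assumes $\gamma^2\gg1$ and $K\gg1$ and asserts (6) for some unspecified constants $C,c$. One may take $C=17$ and any $c>0$. Once $K$ or $\gamma$ is large, every $C\ge1$ works as well. Since $m\ge\sqrt M$, the probability $p_U$ decays faster than any power of $M$, whereas the term $1/\gamma^2$ in (6) stays constant at fixed redundancy.*

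**Remark 2.** *The condition $C\sqrt K+t<\sqrt M$ is implicit in [9]. There $\theta_0$ is obtained by squaring a lower bound on a singular value, so that lower bound must be positive.*

The same proof gives a bound that does not involve $\theta_0$.

**Corollary 1.** *For $K\ge2$ and $1<s<\gamma$, with probability at least $1-K\exp(-K(s-1)^2/(4s))$,*

$$\frac1\gamma\left(\frac1\eta+\frac1{\mathrm{MSNR}}\right)\le\mathrm{mse}_0\le\frac1{\gamma-s}\left(\frac1\eta+\frac1{\mathrm{MSNR}}\right).$$

## III. Theoretical Analysis

### A. Preparation

Write $k=K-1$ and $\nu=1/\eta+1/\mathrm{MSNR}$. Let $\mathbf{h}_1,\dots,\mathbf{h}_K\in\{\pm1\}^M$ be the columns of $\mathbf{H}=\mathbf{A}_\Omega/\sigma_A$. Let $\mathbf{P}_j$ be the orthogonal projection onto the span of the $k$ columns other than $\mathbf{h}_j$, and set

$$X_j=\|\mathbf{P}_j\mathbf{h}_j\|_2^2\in[0,M].$$

The columns are linearly independent exactly when $X_j<M$ for all $j$. The first lemma is the negative second moment identity (see [11]) applied to the model (1).

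**Lemma 1** (Error formula)**.** *If the columns of $\mathbf{H}$ are linearly independent, then*

$$\mathrm{mse}_0=\nu\sum_{j=1}^K\frac1{M-X_j}. \tag{7}$$

*Proof.* The error on $\Omega$ is $\mathbf{H}^\dagger\mathbf{z}$, where $\mathbf{z}=(\mathbf{E}\mathbf{x}+\mathbf{n})/\sigma_A$ is independent of $\mathbf{A}$ and

$$\mathbb{E}[\mathbf{z}\mathbf{z}^\mathsf{T}]=\sigma_A^{-2}(\sigma_E^2p_x+\sigma_n^2)\mathbf{I}=\nu p_x\mathbf{I}.$$

Hence $\mathrm{mse}_0=\nu\|\mathbf{H}^\dagger\|_F^2$. The $j$th row of $\mathbf{H}^\dagger$ is the unique vector in the column space of $\mathbf{H}$ whose inner product is $1$ with $\mathbf{h}_j$ and $0$ with the other columns. It therefore equals $\mathbf{r}_j/\|\mathbf{r}_j\|_2^2$, where $\mathbf{r}_j=\mathbf{h}_j-\mathbf{P}_j\mathbf{h}_j$. Its squared norm is $1/\|\mathbf{r}_j\|_2^2=1/(M-X_j)$. ∎

### B. Lower Bound

Since $X_j\ge0$, formula (7) gives $\mathrm{mse}_0\ge\nu/\gamma$ whenever the columns are independent. It remains to evaluate $p_S$. For tall matrices, a short version of the classical counting argument of Komlós and Odlyzko (see [5], [8]) suffices.

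**Lemma 2** (Rank deficiency)**.** *If $\gamma\ge20$ and $q=K(K-1)/2^M$, then*

$$q-q^2/2\le p_S\le q+0.49^M .$$

*Proof.* The $\binom K2$ events $\{\mathbf{h}_i=\pm\mathbf{h}_j\}$ are pairwise independent, and each has probability $2^{1-M}$. By inclusion–exclusion, their union has probability between $q-q^2/2$ and $q$. We show that rank deficiency outside this union has probability at most $0.49^M$.

For each set $I$ of $k$ row indices, choose a nonzero $\mathbf{w}_I\in\mathbb{R}^K$ orthogonal to those rows, by a rule that depends only on those rows. If $\mathbf{H}$ is rank deficient, some such set of rows spans its row space, and then $\mathbf{H}\mathbf{w}_I=\mathbf{0}$. If in addition no two columns are parallel, this $\mathbf{w}_I$ has at least three nonzero entries.

A random sign vector is orthogonal to a fixed vector with at least three nonzero entries with probability at most $3/8$, by Erdős's argument [3]. Indeed, take three of these entries to be positive by symmetry, and fix the signs at all other positions. The eight remaining sign patterns split into the chains

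$$({-}{-}{-},\ {+}{-}{-},\ {+}{+}{-},\ {+}{+}{+}),\qquad({-}{+}{-},\ {-}{+}{+}),\qquad({-}{-}{+},\ {+}{-}{+}).$$

The inner product strictly increases along each chain, so it vanishes at most three times.

Now condition on the rows in $I$, apply this to the other $M-k$ rows, and sum over $I$. The probability in question is at most

$$\binom Mk\left(\frac38\right)^{M-k}\le40^k\left(\frac25\right)^M\le0.49^M .$$

Here we used $\binom Mk15^{-k}\le(16/15)^M$, then $k\le M/20$ and $40^{1/20}<1.21$. ∎

### C. Upper Bound

By (7), it is enough to keep every $X_j$ below a common threshold. The next lemma is the usual chi-square Chernoff bound, transferred to signs by Gaussian averaging as in [4].

**Lemma 3** (Projection tail)**.** *For $R>k\ge1$ and $\varepsilon=1-k/R$,*

$$\mathbb{P}(X_j\ge R)\le e^{-\varepsilon R/2}(1-\varepsilon)^{-k/2}\le e^{-R\varepsilon^2/4}. \tag{8}$$

*Proof.* Condition on the columns other than $\mathbf{h}_j$, so that $\mathbf{P}_j$ is a fixed projection of rank at most $k$. Let $\mathbf{g}\sim\mathcal{N}(0,\mathbf{I})$ be independent of $\mathbf{h}_j$. Then

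$$\mathbb{E}\,e^{\varepsilon X_j/2}=\mathbb{E}\,e^{\sqrt\varepsilon\,\mathbf{g}^\mathsf{T}\mathbf{P}_j\mathbf{h}_j}\le\mathbb{E}\,e^{\varepsilon\|\mathbf{P}_j\mathbf{g}\|_2^2/2}\le(1-\varepsilon)^{-k/2}.$$

The first and last steps are Gaussian integrals. The middle step averages over $\mathbf{h}_j$ using $\cosh u\le e^{u^2/2}$. Markov's inequality gives the first bound in (8). The second follows from $k=R(1-\varepsilon)$ and

$$\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)=\int_0^\varepsilon-\ln(1-u)\,du\ge\varepsilon^2/2 .\qquad∎$$

If $k<R<M$ and all $X_j<R$, the columns are independent and (7) applies. A union bound thus gives

$$\mathbb{P}\left(\frac\nu\gamma\le\mathrm{mse}_0\le\frac{\nu K}{M-R}\right)\ge1-Ke^{-R\varepsilon^2/4}. \tag{9}$$

Corollary 1 is the case $R=sK$, for which $\varepsilon\ge1-1/s$.

### D. Proof of Proposition 1

*1) Proof of Lower Bound:* Lemma 1 gives (3) outside an event of probability $p_S$. Lemma 2 gives the formula for $p_S$ in (5), because $2^{1-M}\le q\le M^22^{-M}$.

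*2) Proof of Upper Bound:* Take $R=M(1-1/f)$, so that $\nu K/(M-R)=\nu/\gamma_f$ is the right side of (4). By (9), it suffices to check that $k<R<M$ and

$$4R\varepsilon^2\ge(C^4m)^{1/3}. \tag{10}$$

Put $d=1-\theta_0\in(0,1)$ and $b=\gamma d^2$. Since $1\le C<\sqrt\gamma$ and $\theta_0<(1-C/\sqrt\gamma)^2$, we have both $d>C/\sqrt\gamma$ and $d>(2-1/\sqrt\gamma)/\sqrt\gamma$. Hence

$$\max\{C^2,2\}\le b\le\gamma .$$

With $v=(k+\gamma)/M$, definition (2) reads $f=(\theta_0d+v)/(\theta_0(d+v))$. Thus $1-1/f=dv/(\theta_0d+v)\in(0,1)$, so $0<R<M$ and

$$\frac1R=\frac{\theta_0}{k+\gamma}+\frac d{bK}. \tag{11}$$

As $\theta_0+d=1$, this exhibits $R$ as a weighted harmonic mean of $k+\gamma$ and $bK$. In particular $R\ge K>k$. Using $k+\gamma\le2m$, $b\ge2$, and $\gamma/m\le1$, we also get

$$2\varepsilon=\frac{2\theta_0\gamma}{k+\gamma}+2d\left(1-\frac k{bK}\right)\ge\theta_0\frac\gamma m+d\ge\max\left\{\frac\gamma m,\,d\right\}.$$

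There are two cases.

- If $m=K$, then $R\ge m$ and $(2\varepsilon)^3\ge(\gamma/m)d^2=b/m$. Hence $4R\varepsilon^2\ge(b^2m)^{1/3}$.
- If $m=\gamma$, then $2\varepsilon\ge1$, and (11) gives $\gamma d/R\le\theta_0d+1/K\le1/4+1/2<1$. Hence $4R\varepsilon^2\ge\gamma d=\sqrt{bm}\ge(b^2m)^{1/3}$, as $b\le m$.

Since $b\ge C^2$, this proves (10). Therefore (4) holds with probability at least $1-p_U$.

Finally, $K\gamma^2\le m^3$, so $p_U<1/\gamma^2$ whenever

$$C^{4/3}m^{1/3}/\ln m>48 .$$

The left side increases with $m$ for $m\ge e^3$. If $C\ge17$, then $m\ge\gamma>C^2\ge289$, and it exceeds $289/\ln289>48$. If $m\ge10^9$, it is at least $1000/\ln10^9>48$. This gives (6). ∎

## IV. Numerical Results

The constants $17$ and $10^9$ come from keeping the last calculation short and have not been optimized. For specific dimensions it is better to evaluate (8) directly, which requires no lower bound on $\gamma$.

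Consider the parameters $M=100$, $K=20$, and $C=t=1$ used in the simulations of [9]. They give $\theta_0\approx0.205$, $f\approx1.90$, and $R\approx47.35$. The first inequality in (8), summed over the $20$ columns, bounds the failure probability by about $0.082$. Both (3) and (4) are therefore guaranteed with probability above $0.91$ in that setting.

## V. Related Work

The closest work is [9], to which the bounds (3) and (4) are due. There the factor $f$ comes from inserting estimates of the least eigenvalue and the Frobenius norm into the inequality of Bai and Golub [1]. Here it enters only as a choice of threshold. The contribution of this paper is the observation, made through (10) and (11), that this threshold is large enough for a union bound over columns in every regime of $K$ and $\gamma$.

The tools themselves are classical. Tao and Vu [10, Lemma 2.2] proved concentration of the distance from a sign vector to a subspace by Talagrand's inequality. We need only one tail, for which the Gaussian averaging used by Hsu, Kakade, and Zhang [4] is enough. The quantity $1-X_j/M$ also appears in multiuser detection as the near–far resistance, whose average under random spreading is studied in [6]. The asymptotic formula for $p_S$ is known in a much wider range of dimensions [5], but Lemma 2 covers the regime $\gamma^2\gg1$ assumed in [9].

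Mourtada [7] bounds the expected least squares risk for random designs that satisfy a small-ball condition, using the lower tail of the least eigenvalue. That condition excludes Bernoulli designs, which are singular with positive probability.

For Gaussian matrices, the error averaged over the matrix is $\nu/(\gamma-1-1/K)$ by [2] and [9, Proposition 2]. Corollary 1 gives an upper bound of the same form for Bernoulli matrices, with $s$ arbitrarily close to $1$ when $K$ is large.

## VI. Conclusion

We gave an elementary proof of the Song–Chen–Gu bounds for the oracle receiver with a Bernoulli sensing matrix. Both follow from the identity (7): the lower bound because each squared projection is nonnegative, and the upper bound because each obeys a chi-square Chernoff bound. The proof removes the spectral estimates of the original argument, makes its constants explicit, and improves the probability with which the upper bound holds.
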